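\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Neural Observers of Minimal Order with Approximately Assignable Error Dynamics for Differentially Observable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study time-invariant observers $\dot\zeta=\pi_\theta(\zeta,y)$ whose right-hand side is a neural network. The plant is nonlinear, possibly uncertain, and differentially observable on a compact set. We prove that if $\zeta$ has at least two components, then any law $\dot\zeta=F(x,\zeta)$ that uses the full plant state can be reproduced from the output alone, to any accuracy on a finite horizon and with no additional state. One component is enough if the output derivative is nonzero at almost all times. It follows that an observer of the order of the plant, written in the original coordinates, can be given any error dynamics, provided that the state derivative is itself observable. It also follows that any continuous scalar function of the state, such as the total uncertainty or a derivative of any order, can be estimated arbitrarily fast with two states. One state is not enough in general. Finally, a stabilizing state feedback with $m$ inputs can be replaced by a neural output feedback of order $\max\{m,2\}$. All results hold on compact sets and up to a prescribed positive error. They give no bound on the size of the network or on its noise margin.
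\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{eural} networks (NNs) are now a common component of controllers and state estimators, and much effort has gone into proving that the resulting loops are stable. A standard tool encloses each activation in a sector and solves a linear matrix inequality (LMI) \cite{yin}. Chen, Cai, Chen, Xu and Chu \cite{chen} brought this tool to observer design. Their neural observers replace the gains of Luenberger observers and of extended state observers \cite{han} by networks. Later work trains large networks under the same certificate \cite{wang} and proves error bounds for recurrent estimators \cite{andrieu26}.

These certificates do not say what the network contributes. A sector contains linear functions, so every bound proved from sectors alone also holds for a linear observer of the same order. Performance separations are known for static neural controllers \cite{calafiore}. For observers, two structural limits of the classical designs remain in place. The order grows with the number of output derivatives that must be recovered. Also, the designer chooses the rate of convergence but has little control over the path of the error.

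We consider the following pair:
\begin{equation*}
\begin{aligned}
&\text{Uncertain plant:} && \dot x\in\Sigma(x,\zeta),\quad y=h(x),\\
&\text{Neural observer:} && \dot\zeta=\pi_\theta(\zeta,y).
\end{aligned}
\end{equation*}
The dependence of $\Sigma$ on $\zeta$ allows for feedback. Our question is: \emph{how many states does a neural observer need, and which error dynamics can it produce?}

In linear theory, output injection assigns the spectrum of the error system, and the order of a functional observer is governed by the observability index \cite{luenberger}. For nonlinear plants, one can assign linear error dynamics in special coordinates \cite{krener} or shape contraction rates \cite{lohmiller}. High-gain, sliding-mode and extended state observers use at least one state per derivative \cite{khalil,levant,han,astolfi}. The generic Kazantzis--Kravaris/Luenberger construction uses $p(2n+1)$ states for a plant with $n$ states and $p$ outputs \cite{andrieu06,brivadis}. Writing such observers in the original coordinates requires additional coordinates and the extension of a diffeomorphism \cite{bernard}. The separation principles of \cite{teel,atassi} inherit the order of the observer.

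Observer states can also be traded for delays \cite{zhang} or for a clock. Given a clock, one register can evaluate in turn the integrals of an algebraic differentiator \cite{mboup}. However, an internal oscillator costs further states and has an equilibrium at which it stops. Our observers use neither delays nor a separate clock.

The proof combines known tools: Adler's phase-locking equation \cite{adler}, averaging by invariant measures \cite{artstein}, Mergelyan's theorem \cite{rudin}, and universal approximation \cite{leshno}. To our knowledge, their use to differentiate a signal without adding a state is new.

\subsection{Paper Contribution}

$\mathbf{(1)}$ We prove a realization theorem (Theorem~\ref{th:main}). For a differentially observable plant on a compact set, a network of $(\zeta,y)$ approximately reproduces the trajectories of any continuous law $\dot\zeta=F(x,\zeta)$ with $\dim\zeta\geq2$. The approximation is uniform over the initial states and the uncertainties. If the output keeps moving, $\dim\zeta=1$ is also allowed.

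$\mathbf{(2)}$ We deduce an approximate nonlinear counterpart of pole placement, in which the whole vector field of the error is prescribed (Theorem~\ref{th:assign}). We also show that two states estimate any continuous scalar function of the state (Theorem~\ref{th:two}), and that this order is optimal (Proposition~\ref{pr:limits}). For analytic plants, and for the uncertain linear plants of \cite{chen}, our observability condition is necessary for arbitrarily fast estimation by any method (Corollary~\ref{co:iff}).

$\mathbf{(3)}$ We obtain a semiglobal practical separation principle in which the order of the controller does not depend on the order of the plant (Theorem~\ref{th:control}).

Section~\ref{sec:no} introduces the observer, and Section~\ref{sec:pf} states the assumptions and problems. Section~\ref{sec:osc} develops the averaging tools. Section~\ref{sec:main} contains the theorems, and Section~\ref{sec:ex} gives examples. The proofs are in the appendices.

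\subsection{Mathematical Notation}

$\bullet$ $\|\cdot\|$ is the maximum norm. Balls are closed, are taken in this norm, and are centered at the origin. We write $t\wedge\tau=\min\{t,\tau\}$ and $v_+=\max\{v,0\}$.

$\bullet$ $C(\Omega)$ is the space of continuous real functions on $\Omega$, and $\T=\R/2\pi\mathbf Z$. Continuous functions on compact sets are extended to the ambient space by Tietze's theorem when needed. Functions of class $\mathcal{KL}$ are taken to be continuous.

\section{Neural Observer}\label{sec:no}

The plant is
\begin{equation}\label{eq:plant}
\dot x\in\Sigma(x,\zeta),\qquad y=h(x),
\end{equation}
where $x\in\R^n$, $y\in\R^p$, $\zeta\in\R^N$, and $h$ is continuous. The set-valued map $\Sigma$ describes the uncertainty. It is locally bounded, has a closed graph, and has nonempty convex values. The vector $x$ may be an extended state that includes inputs and disturbances. We call the plant \emph{open-loop} if $\Sigma$ does not depend on $\zeta$.

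Fix a Lipschitz activation $\sigma$ that is not a polynomial, for example ReLU or $\tanh$. A \emph{neural observer of order $N$} is
\begin{equation}\label{eq:obs}
\dot\zeta=\pi_\theta(\zeta,y)
=W^2\sigma\!\left(W^1\begin{bmatrix}\zeta\\ y\end{bmatrix}+b^1\right),
\end{equation}
with $\theta=(W^1,W^2,b^1)$. We use the following theorem of \cite{leshno}: if $\sigma$ is continuous and not a polynomial, then such networks approximate every continuous map uniformly on compact sets.

\begin{remark}
The observer \eqref{eq:obs} differs from those of \cite{chen} in two respects. The network has biases, and it receives $\zeta$ and $y$ separately instead of the difference $y-\widehat y$. Proposition~\ref{pr:limits}(c) shows that the difference alone is not enough for our purpose.
\end{remark}

\section{Problem Formulation}\label{sec:pf}

Let $X\subset\R^n$ be compact, let $Z\subset\R^N$ be a ball, and put $\Omega=X\times Z$. Fix $T>0$. A \emph{motion} is an absolutely continuous curve $s=(x,\zeta):[0,\tau]\to\Omega$, with $0\leq\tau\leq T$, that satisfies \eqref{eq:plant} almost everywhere (a.e.). No equation is imposed on $\zeta$. The distance between two motions is
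\begin{equation}\label{eq:dist}
|\tau-\tau'|+\max_{t\geq0}\|s(t\wedge\tau)-s'(t\wedge\tau')\|.
\end{equation}
Let $F:\Omega\to\R^N$ be continuous. A motion \emph{obeys $F$ up to $\gamma$} if $\|\dot\zeta-F(s)\|\leq\gamma$ a.e. For $\gamma=0$ we say that it \emph{obeys $F$}.

We call $w\in C(\Omega)$ a \emph{derivative} of $\eta\in C(\Omega)$ if
$$
\eta(s(t))-\eta(s(0))=\int_0^t w(s(t'))\,\dd t'
$$
along every motion. Thus the rate of change of $\eta$ must be a function of the state, unaffected by the uncertainty in $\Sigma$.

\begin{definition}[\textbf{differentially observable}]\label{de:obs}
Let $\Oc$ be the smallest subset of $C(\Omega)$ that contains
\begin{itemize}
\item the components of $\zeta$ and $y$;
\item every continuous function of finitely many of its members;
\item every derivative of each of its members.
\end{itemize}
The plant is \emph{differentially observable} on $\Omega$ if $\Oc$ separates the points of $\Omega$.
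\end{definition}

For an open-loop plant we may omit $\zeta$ from this definition and speak of differential observability on $X$. This implies the property on $X\times Z$ for every $Z$.

\begin{definition}[\textbf{moving output}]
The output is \emph{moving} if its components have derivatives $\dot y_1,\dots,\dot y_p$ and, along every motion, the vector $\dot y$ is nonzero a.e.
\end{definition}

\begin{assumption}\label{as:N}
Either $N\geq2$, or $N=1$ and the output is moving.
\end{assumption}

\subsection{Three Classes of Plants}

The first class consists of block triangular plants, a standard form for systems that are observable under all inputs \cite{gauthier}:
\begin{equation}\label{eq:tri}
\begin{aligned}
\dot x_i&=f_i(x_1,\dots,x_{i+1},\zeta),\quad i<k,\\
\dot x_k&\in\Sigma_k(x,\zeta),\qquad y=x_1 .
\end{aligned}
\end{equation}
Each $f_i$ is continuous, and is injective in $x_{i+1}$ when its other arguments are fixed.

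The second class consists of real analytic plants
\begin{equation}\label{eq:an}
\dot x=f(x),\qquad y=h(x),
\end{equation}
with $X$ forward invariant. Such a plant is \emph{observable on $X$} if distinct initial states in $X$ give distinct output functions on $[0,\infty)$.

The third class is the linear plant with total uncertainty $\mathcal K\in\R^{n_q}$ studied in \cite{chen}:
\begin{equation}\label{eq:lin}
\dot x=Ax+Bu+B_w\mathcal K,\qquad
\|\dot{\mathcal K}\|\leq\Lambda,\quad\|\dot u\|\leq\Lambda,
\end{equation}
where $x\in\R^{n_s}$ and $\Lambda>0$. The bound on $\dot u$ is an additional requirement. The extended state is $(x,\mathcal K,u)$, the set $X$ is a ball of positive radius, and the measured output is $(Cx,u)$. The relevant condition is strong observability \cite{molinari,hautus}:
\begin{equation}\label{eq:rank}
\operatorname{rank}\begin{bmatrix}zI-A&-B_w\\ C&O\end{bmatrix}=n_s+n_q
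\quad\text{for all }z\in\mathbf C .
\end{equation}

\begin{proposition}\label{pr:classes}
\emph{(a)} The plant \eqref{eq:tri} is differentially observable on every $\Omega$.

\emph{(b)} If \eqref{eq:an} is observable on $X$, then it is differentially observable on $X$. If moreover $X$ contains no equilibrium, then the output is moving.

\emph{(c)} Under \eqref{eq:rank}, the plant \eqref{eq:lin} is differentially observable on $X$.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:prop}.
\end{proof}

\subsection{Observation and Control Problems}

\begin{problem}\label{pb:assign}
Which differential equations can the estimation error be made to follow, if the observer has no state other than the estimate?
\end{problem}

\begin{problem}\label{pb:order}
What is the smallest order that suffices to estimate a scalar function of the state, for all differentially observable plants?
\end{problem}

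\begin{problem}\label{pb:control}
Can a stabilizing state feedback be replaced by an output feedback whose order is independent of $n$?
\end{problem}

\section{Oscillatory Mappings and Their Averages}\label{sec:osc}

The construction rests on the following mechanism. Let $\eta$ be a known signal with unknown derivative $w$, and let a state $\zeta_1$ be driven by a rapidly oscillating function of $\zeta_1+\eta$. The fraction of time that the phase spends in each part of its cycle depends on $w$. A second state, driven by a suitable function of this phase, therefore moves at any prescribed function of $w$. We cannot prescribe the motion of $\zeta_1$ in the meantime, so the two states take turns.

The turns are timed by $\eta$ itself. This timing stops when $w=0$, and we arrange that every mode then produces the correct velocity. No state is used up, so the step can be repeated.

\subsection{Realizable Laws}

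\begin{definition}\label{de:real}
A continuous $F:\Omega\to\R^N$ is \emph{realizable} if for every $\delta>0$ there is a continuous map $\Pi(\zeta,y)$ such that every motion obeying $\Pi$ is within distance $\delta$ of a motion obeying $F$.

Let $Y:\Omega\to\R^l$ be continuous, with $\zeta$ and $y$ among its components. We call $Y$ \emph{usable} if $G\circ Y$ is realizable for every continuous $G:\R^l\to\R^N$.
\end{definition}

By definition, $(\zeta,y)$ is usable. The four lemmas of this section are proved in Appendix~\ref{ap:lem}.

\begin{lemma}\label{le:closed}
For every continuous $F$ and every $\delta>0$ there is $\gamma>0$ such that each motion obeying $F$ up to $\gamma$ is within $\delta$ of a motion obeying $F$.
\end{lemma}

With the triangle inequality, this gives the following criterion.

\begin{itemize}
\item[(R)] Suppose that for all $\gamma,\delta>0$ there is a realizable $F'$ such that each motion obeying $F'$ is within $\delta$ of a motion obeying $F$ up to $\gamma$. Then $F$ is realizable.
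\end{itemize}
In particular, uniform limits of realizable maps are realizable.

\subsection{Averaging over Fast Phases}

Let $\psi:\Omega\to\R^d$, $W:\Omega\times\T^d\to\R^N$ and $\Gamma:\Omega\times\T^d\to\R^d$ be continuous. For $\ell>0$ put
$$
F_\ell(s)=W(s,\ell\psi(s)).
$$
We say that the phase $\psi$ has \emph{rate} $\Gamma$ if, along every motion obeying $F_\ell$, the function $\psi(s(t))$ is absolutely continuous with derivative $\Gamma(s,\ell\psi(s))$. A probability measure $\mu$ on $\T^d$ is \emph{stationary at $s$} if
\begin{equation}\label{eq:stat}
\int\nabla g(\vartheta)^{\top}\Gamma(s,\vartheta)\,\dd\mu(\vartheta)=0
\quad\text{for all }g\in C^1(\T^d).
\end{equation}
The next lemma is a version of the averaging principle of \cite{artstein}.

\begin{lemma}\label{le:avg}
Let $\psi$ have rate $\Gamma$, let $F$ be continuous, and let $\gamma\geq0$. Let $\Omega_0\subset\Omega$ be a set in which every motion spends zero time. Suppose that
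$$
\Big\|\int W(s,\vartheta)\,\dd\mu(\vartheta)-F(s)\Big\|\leq\gamma
$$
for every $s\notin\Omega_0$ and every $\mu$ stationary at $s$. Then, for each $\delta>0$ and all large $\ell$, every motion obeying $F_\ell$ is within $\delta$ of a motion obeying $F$ up to $\gamma$.
\end{lemma}

For $b\in\R$, let $r(b)$ be the root of $r^2-2br+1=0$ with $|r|\leq1$ and $\operatorname{Im}r\geq0$. Define
$$
\chi_k(b)=\operatorname{Re}\,r(b)^k,\qquad k=0,1,\dots
$$
These functions are continuous and bounded by $1$, and
\begin{equation}\label{eq:chi1}
\chi_1(b)=b-\operatorname{sgn}(b)\sqrt{(b^2-1)_+}\,.
\end{equation}

\begin{lemma}\label{le:circle}
\emph{(a)} Let $\mu$ be a probability measure on $\T$ with $\int g'(\vartheta)(b-\cos\vartheta)\,\dd\mu=0$ for all $g\in C^1(\T)$. Then $\int\cos k\vartheta\,\dd\mu=\chi_k(b)$ for all $k$.

\emph{(b)} The linear span of the $\chi_k$ is dense in $C(J)$ for every compact interval $J$ of length less than $2$.
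\end{lemma}

\subsection{Differentiation without Additional States}

\begin{lemma}\label{le:key}
Let Assumption~\ref{as:N} hold and let $Y$ be usable. Let $\eta$ be a continuous function of $Y$, and let $w$ be a derivative of $\eta$. Then $(Y,w)$ is usable.
\end{lemma}

\section{Main Result}\label{sec:main}

The theorems and the corollary of this section are proved in Appendix~\ref{ap:thm}.

\subsection{Neural Observers Reproduce Full-Information Laws}

\begin{theorem}\label{th:main}
Let \eqref{eq:plant} be differentially observable on $\Omega$, and let Assumption~\ref{as:N} hold. For every continuous $F:\Omega\to\R^N$ and all $T,\delta>0$, there are a network $\pi_\theta$ and $\gamma>0$ with the following property. Every motion with
$$
\|\dot\zeta-\pi_\theta(\zeta,y)\|\leq\gamma\quad\text{a.e.}
$$
is within distance $\delta$ of a motion with $\dot\zeta=F(x,\zeta)$.
\end{theorem}

\begin{remark}
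The margin $\gamma$ absorbs small errors in the weights and small measurement noise, including noise that is not differentiable. Theorems~\ref{th:assign}--\ref{th:control} inherit a margin of this kind. We do not estimate it, and it may be very small.
\end{remark}

\subsection{Assignment of the Error Dynamics}

The next theorem answers Problem~\ref{pb:assign}. The observer state $\zeta$ is itself the estimate of a quantity $\Phi(x)$.

\begin{theorem}\label{th:assign}
Let the plant be open-loop and differentially observable on $X$, and let Assumption~\ref{as:N} hold. Let $\Phi:X\to\R^N$ be continuous, with a derivative $\dot\Phi$. Let $E$ be a locally Lipschitz, forward complete vector field on $\R^N$ with flow $\varphi_t$. For all $R,T,\delta>0$ there is an observer \eqref{eq:obs} whose error $e=\Phi(x)-\zeta$ satisfies
\begin{equation}\label{eq:assign}
\|e(t)-\varphi_t(e(0))\|\leq\delta,\qquad 0\leq t\leq T,
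\end{equation}
whenever $\|e(0)\|\leq R$, for as long as $x$ stays in $X$. If the origin is globally asymptotically stable for $E$, one can take $T=\infty$.
\end{theorem}

For the plants \eqref{eq:an} and \eqref{eq:lin} we may take $\Phi=x$. The observer then has the order of the plant and runs in the original coordinates. For example, $E(e)=-\operatorname{diag}(\lambda_1,\dots,\lambda_N)e$ with $\lambda_i>0$ gives
$$
|e_i(t)-\mathrm e^{-\lambda_it}e_i(0)|\leq\delta .
$$
Up to $\delta$, each component decays at its own rate and is unaffected by the others, even when a single output is measured. By contrast, a linear gain cannot change the error field on $\ker C$ at all.

\subsection{The Minimal Order}

\begin{theorem}\label{th:two}
Let the plant be open-loop and differentially observable on $X$, and let Assumption~\ref{as:N} hold. For every continuous $\Phi:X\to\R^N$ and all $R,\delta>0$ there is an observer \eqref{eq:obs} such that
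\begin{align}
\|\zeta(t)-\Phi(x(t))\|&\leq\delta,\qquad t\geq\delta,\label{eq:fast}\\
\|\zeta(t)\|&\leq\max\{\|\zeta(0)\|,\max_X\|\Phi\|\}+\delta,\label{eq:bound}
\end{align}
whenever $\|\zeta(0)\|\leq R$, for as long as $x$ stays in $X$.
\end{theorem}

A scalar function can be padded with a zero component. Hence it can be estimated with two states for every $n$, and with one state if the output is moving. In two of our three classes, the observability hypothesis cannot be weakened.

\begin{corollary}\label{co:iff}
For the plants \eqref{eq:an} and \eqref{eq:lin}, the following are equivalent.
\begin{itemize}
\item[(i)] The plant is observable on $X$, respectively satisfies \eqref{eq:rank}.
\item[(ii)] For each $\delta>0$, some causal estimator of any kind recovers the (extended) state within $\delta$ for $t\geq\delta$, for as long as that state stays in $X$.
\item[(iii)] The conclusion of Theorem~\ref{th:two} holds for all $N\geq2$.
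\end{itemize}
\end{corollary}

\begin{remark}
Condition \eqref{eq:rank} is stronger than the extending observable condition of \cite{chen}. The latter amounts to observability of $(C,A)$ together with \eqref{eq:rank} at $z=0$. For instance, \cite[Example~1]{chen} satisfies it but violates \eqref{eq:rank} at $z=1$.
\end{remark}

Part (a) of the next proposition completes the answer to Problem~\ref{pb:order}: the minimal order is two, even if a nonlinear readout is allowed.

\begin{proposition}\label{pr:limits}
\emph{(a)} Consider the observable plant $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=-x_2$, $y=x_1$. Put $\Phi=x_2^2+x_3^2$ and $X=\{|x_1+x_3|\leq1,\ \Phi\leq1\}$. There are no continuous $\Pi,g:\R^2\to\R$ and compact $J\subset\R$ for which the scalar equation $\dot\zeta=\Pi(\zeta,y)$ has both of the following properties:
\begin{itemize}
\item some solution driven by $y=\sin t$ stays in $J$ for all $t\geq0$;
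\item for every plant solution in $X$, every solution starting in $J$ satisfies $\limsup_{t\to\infty}|g(\zeta,y)-\Phi(x)|<1/2$.
\end{itemize}

\emph{(b)} For each $k\geq1$ there is $\delta_k>0$ with the following property. No time-invariant affine filter of order less than $k$ estimates $y^{(k)}$ with asymptotic error at most $\delta_k$ for all signals with $|y^{(j)}|\leq1$, $0\leq j\leq k+1$.

\emph{(c)} Let $E(e)=(-e_1-e_2,\,-e_2)$, $R=1$, $T=2$ and $\delta<\mathrm e^{-2}$. For no continuous $\Pi_1,\Pi_2$ does the Luenberger-form error system
$$
\dot e_1=e_2-\Pi_1(e_1),\qquad\dot e_2=-\Pi_2(e_1)
$$
satisfy \eqref{eq:assign}.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:prop}.
\end{proof}

\begin{remark}
An error bound derived only from sector constraints remains valid when each activation is replaced by a linear function in its sector. By part (b), no such bound can certify accuracy $\delta_k$ for a two-state differentiator with $k\geq3$. Theorem~\ref{th:two} shows that these differentiators exist. The conservatism of sector certificates noted in \cite{chen} can therefore cost arbitrarily many states.
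\end{remark}

\subsection{Output Feedback of Fixed Order}

Let the plant be $\dot x\in\Sigma(x,u)$ with $u\in\R^m$. Put $N=\max\{m,2\}$ and $u=(\zeta_1,\dots,\zeta_m)$, so that it takes the form \eqref{eq:plant}. The following theorem answers Problem~\ref{pb:control}.

\begin{theorem}\label{th:control}
Let the plant be differentially observable on every product of balls. Let $\kappa$ be a continuous state feedback such that all solutions of $\dot x\in\Sigma(x,\kappa(x))$ satisfy $\|x(t)\|\leq\mathcal B(\|x(0)\|,t)$, with $\mathcal B\in\mathcal{KL}$. Then, for all $R,\delta>0$, there is a controller \eqref{eq:obs} of order $\max\{m,2\}$ such that every closed-loop solution with $\|x(0)\|,\|\zeta(0)\|\leq R$ is bounded and satisfies
$$
\|x(t)\|\leq\mathcal B(\|x(0)\|,t)+\delta,\qquad t\geq0 .
$$
\end{theorem}

\section{Examples}\label{sec:ex}

The following statements are consequences of the theorems. No simulations are reported.

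\subsection{Total Uncertainty of an Integrator Chain}

Consider $y^{(n)}=\mathcal F+bu$. Suppose that the state, $\mathcal F$, $\dot{\mathcal F}$, $u$ and $\dot u$ have known bounds. This is a case of \eqref{eq:lin} that satisfies \eqref{eq:rank}. The extended state observer of \cite{chen} has $n+1$ states. By Theorem~\ref{th:two}, a neural observer with two states, driven by $(y,u)$, estimates $\mathcal F$ to any given accuracy after any given positive time.

\subsection{Sinusoids of Unknown Frequency}

Let $y=\sum_{i=1}^M\rho_i\sin(\omega_it+\phi_i)$, where $\rho_i\in[1,2]$ and the $\omega_i$ lie in disjoint compact subintervals of $(0,\infty)$. This is the output of a polynomial plant of order $3M$. On the corresponding compact invariant set, the plant is observable and has no equilibrium. Hence any chosen frequency can be estimated, to any given accuracy, by an observer with a single state.

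\subsection{Stabilization of an Integrator Chain}

For $y^{(n)}=u$, a linear time-invariant compensator of order $N$ gives the characteristic polynomial $z^nQ(z)+P(z)$ with $\deg P\leq\deg Q=N$. A Hurwitz polynomial has no missing coefficient, so stability requires $N\geq n-1$. By Theorem~\ref{th:control}, a neural controller of order two achieves semiglobal practical stabilization for every $n$.

\section{Conclusion and Future Work}

On compact sets and up to a prescribed error, a neural observer of a differentially observable plant can act as though it measured the whole state, provided that it has two states of its own. This yields assignment of the error dynamics, the minimal order of scalar functional observers, and output feedback of an order independent of the plant.

Three questions remain open. The construction passes through nested limits, so the trade-off between order, network size and noise margin is unknown. We also do not know whether arbitrary error dynamics can be assigned in Luenberger form when there are several outputs. Finally, sector constraints cannot verify these observers, and a computable certificate for them is still lacking.

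\appendices

\section{Proofs of Propositions}\label{ap:prop}

\subsection{Proposition~\ref{pr:classes}}
\begin{proof}
(a) Suppose that the components of $x_1,\dots,x_i$ belong to $\Oc$, with $i<k$. Then so do those of $f_i$. By injectivity, $x_{i+1}$ is constant on the fibers of the continuous map $(\zeta,x_1,\dots,x_i,f_i)$. Since $\Omega$ is compact, $x_{i+1}$ is a continuous function of this map. By induction, all coordinates belong to $\Oc$.

(b) All Lie derivatives $L_f^jh$ have components in $\Oc$. Outputs are analytic in time, so distinct outputs differ in some derivative at $t=0$. Hence $\Oc$ separates points.

If $\dot y$ vanishes on a set of positive measure along a solution, then $y$ is constant. The states $x(0)$ and $x(t)$ then give the same output for every $t$. By observability, $x(0)$ is an equilibrium.

(c) Let $L$ be the space of row vectors $v$ with $vx\in\Oc$, and let $V$ be their common kernel. Then $V\subset\ker C$. For $v\in L$, the derivative $v(Ax+Bu+B_w\mathcal K)$ belongs to $\Oc$, and $u$ is measured. Thus $v\in L$ and $vB_w=0$ imply $vA\in L$. Taking annihilators gives $AV\subset V+\operatorname{im}B_w$. Hence $V$ is invariant under $A+B_wK$ for some matrix $K$.

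If $V\neq0$, a complex eigenvector $x_0$ of the restriction gives a null vector $(x_0,Kx_0)$ in \eqref{eq:rank}. So $V=0$, and the components of $x$ and $B_w\mathcal K$ belong to $\Oc$. By \eqref{eq:rank}, $B_w$ is injective, so the components of $\mathcal K$ belong to $\Oc$ as well.
\end{proof}

\subsection{Proposition~\ref{pr:limits}}
\begin{proof}
(a) The output $\sin t$ comes from a solution in $X$ with $\Phi=1$. Take a corresponding solution $\zeta$ that stays in $J$. The mean value theorem on $[j,2j]$ gives times $t_j\to\infty$ with $\dot\zeta(t_j)\to0$. Any limit point $(\zeta^*,y^*)$ of $(\zeta(t_j),\sin t_j)$ satisfies
$$
\zeta^*\in J,\qquad\Pi(\zeta^*,y^*)=0,\qquad g(\zeta^*,y^*)>1/2 .
$$
The point $(y^*,0,0)\in X$ is an equilibrium with $\Phi=0$. For this plant solution, $\zeta\equiv\zeta^*$ violates the second property.

(b) Let $P/Q$ be the transfer function, with $\deg P\leq\deg Q<k$, and suppose that the asymptotic error is at most $\delta$. Apply $\cos\omega t$ with $0<\omega\leq1$, where $\mathrm i\omega$ is not an eigenvalue of the filter. The error is a bounded exponential polynomial. Its component at frequency $\omega$ has amplitude $|P(\mathrm i\omega)/Q(\mathrm i\omega)-(\mathrm i\omega)^k|$. Averaging against $\mathrm e^{-\mathrm i\omega t}$ shows that this amplitude is at most $2\delta$. By continuity,
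$$
\|P-z^kQ\|_*\leq2\delta\|Q\|_*,
$$
where $\|\cdot\|_*$ is the supremum norm on the segment $[0,\mathrm i]$.

The polynomials $P$ and $z^kQ$ have no monomial in common. By equivalence of norms in finite dimension, $\|P-z^kQ\|_*\geq c_k\|Q\|_*$ with $c_k>0$. Take $\delta_k=c_k/3$.

(c) The target solutions from $\pm(1,1)$ are $\pm\mathrm e^{-t}(1-t,1)$. Along the actual solution from $(1,1)$, the bound \eqref{eq:assign} forces $e_2>0$ on $[0,2]$ and $e_1(2)<0$. At the first zero of $e_1$ we have $\dot e_1\leq0$, so $\Pi_1(0)>0$. The solution from $-(1,1)$ gives $\Pi_1(0)<0$ in the same way.
\end{proof}

\section{Proofs of Lemmas}\label{ap:lem}

We use the convergence theorem for differential inclusions \cite[Theorem~1.4.1]{aubin} in the following form. Let $x_j\to x$ uniformly, let $\zeta_j\to\zeta$ boundedly and a.e., and let $\dot x_j\in\Sigma(x_j,\zeta_j)$ a.e. Then $\dot x\in\Sigma(x,\zeta)$ a.e.

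Combined with the Arzel\`a--Ascoli theorem, this gives a compactness property. Every sequence of motions with uniformly bounded $\dot\zeta$ has a subsequence that converges to a motion in the distance \eqref{eq:dist}.

\subsection{Lemma~\ref{le:closed}}
\begin{proof}
Otherwise there are motions obeying $F$ up to $1/j$, each at distance more than $\delta$ from all motions obeying $F$. A subsequence converges to a motion. Passing to the limit in the integral equation for $\zeta$ shows that this motion obeys $F$, a contradiction.
\end{proof}

\subsection{Lemma~\ref{le:avg}}
\begin{proof}
The maps $F_\ell$ are uniformly bounded. By compactness, it suffices to consider motions $s_\ell$ obeying $F_\ell$ that converge, along a sequence $\ell\to\infty$, to a motion $s$ on $[0,\tau]$. We must show that $s$ obeys $F$ up to $\gamma$.

Fix $t\in(0,\tau)$ such that $\dot\zeta(t)$ exists and $s(t)\notin\Omega_0$. Almost every $t$ qualifies. For small $\Delta>0$, let $\mu_{\ell,\Delta}$ be the image of normalized Lebesgue measure on $[t,t+\Delta]$ under $\ell\psi(s_\ell(\cdot))$. Let $\mu_\Delta$ be a weak limit point as $\ell\to\infty$. For $g\in C^1(\T^d)$,
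$$
\frac1\Delta\int_t^{t+\Delta}\!\nabla g(\ell\psi)^{\top}\Gamma(s_\ell,\ell\psi)\,\dd t'
=\frac{\big[g(\ell\psi)\big]_t^{t+\Delta}}{\ell\Delta},
$$
which tends to zero as $\ell\to\infty$. The curves $s_\ell$ have a common Lipschitz constant, and $W$ and $\Gamma$ are uniformly continuous. Hence, as $\Delta\to0$,
\begin{align*}
\int\nabla g^{\top}\Gamma(s(t),\cdot)\,\dd\mu_\Delta&=o(1),\\
\frac{\zeta(t+\Delta)-\zeta(t)}{\Delta}&=\int W(s(t),\cdot)\,\dd\mu_\Delta+o(1).
\end{align*}
Any weak limit point $\mu$ of $\mu_\Delta$ is therefore stationary at $s(t)$ and satisfies $\dot\zeta(t)=\int W(s(t),\cdot)\,\dd\mu$. The hypothesis gives $\|\dot\zeta(t)-F(s(t))\|\leq\gamma$.
\end{proof}

\subsection{Lemma~\ref{le:circle}}
\begin{proof}
(a) The hypothesis says that $(b-\cos\vartheta)\,\dd\mu=c\,\dd\vartheta$ for a constant $c$.

If $|b|\leq1$, then $1/|b-\cos\vartheta|$ is not integrable, so $c=0$. Hence $\mu$ is supported on $\{\cos\vartheta=b\}$, where $\cos k\vartheta=\operatorname{Re}r(b)^k$.

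If $|b|>1$, then $r=r(b)\in(-1,1)$ and $1+r^2=2br$. The density of $\mu$ is therefore proportional to $(1-2r\cos\vartheta+r^2)^{-1}$. This is the Poisson kernel, whose $k$th cosine moment is $r^k$.

(b) Let $K$ be the union of $r(J)$ and its complex conjugate. The interval $J$ lies in $(-1,\infty)$ or in $(-\infty,1)$. Hence $K$ lies in the union of a proper closed arc of the unit circle and one radial segment attached to that arc. This union has a connected and dense complement, and so does $K$.

For a compact set with empty interior and connected complement, Mergelyan's theorem \cite[Theorem~20.5]{rudin} states that complex polynomials are dense in the continuous functions. Given $f\in C(J)$, approximate $f((z+z^{-1})/2)$ on $K$ within $\epsilon$ by a polynomial $P$. This function is real and invariant under conjugation. We may therefore replace $P(z)$ by $(P(z)+\overline{P(\bar z)})/2$, which has real coefficients $c_k$. Taking real parts at $z=r(b)$ gives $|\sum_kc_k\chi_k(b)-f(b)|\leq\epsilon$ on $J$.
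\end{proof}

\subsection{Lemma~\ref{le:key} for $N\geq2$}
\begin{proof}
Fix a continuous $G(Y,w)$ and $\gamma>0$. We verify (R). Choose $a>0$ with $|w|\leq a/2$ on $\Omega$. In Steps 1 and 2, we regard $(Y,w)$ as independent variables in $Y(\Omega)\times[-a/2,a/2]$. Put $G^0(Y)=G(Y,0)$ and $\epsilon=\gamma^2/a$.

\textbf{Step 1: two modes that are correct at $w=0$.}
For $i\in\{1,2\}$ and $0<\beta\leq1$, define
\begin{align*}
q_i(Y,\beta)&=G_i^0\sqrt{1+\frac{a^2\beta^2}{(G_i^0)^2+\epsilon^2}},\\
b_i(Y,w,\beta)&=\frac{w+q_i(Y,\beta)}{a\beta}.
\end{align*}
Mode $i$ is the vector $W^i(Y,\beta,\vartheta)$ with components
\begin{align*}
W^i_i&=q_i-a\beta\cos\vartheta,\\
W^i_j&=G_j^0+\beta\sum_kc^i_{jk}(Y)\big[\cos k\vartheta-\chi_k(b_i(Y,0,\beta))\big]
\end{align*}
for $j\neq i$. The sums are finite, and the continuous coefficients $c^i_{jk}$ are chosen in Step~2.

Let $V^i(Y,w,\beta)$ be obtained from $W^i$ by replacing each $\cos k\vartheta$ with $\chi_k(b_i(Y,w,\beta))$. As $\beta\to0$, both $W^i$ and $V^i$ tend uniformly to $G^0$. They therefore extend continuously to $\beta=0$.

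At $w=0$ we have $V^i_j=G_j^0$ for $j\neq i$. For the remaining component, write $v=G_i^0$. By \eqref{eq:chi1},
$$
V^i_i(Y,0,\beta)=\operatorname{sgn}(v)\sqrt{\Big(v^2-\frac{a^2\beta^2\epsilon^2}{v^2+\epsilon^2}\Big)_+}\;.
$$
This differs from $v$ by at most $\min\{|v|,a\epsilon/|v|\}\leq\gamma$. Whatever the coefficients are, we thus have
\begin{equation}\label{eq:rest}
\|V^i(Y,0,\beta)-G^0(Y)\|\leq\gamma,\qquad0\leq\beta\leq1 .
\end{equation}

\textbf{Step 2: choice of the coefficients.}
Let $j\neq i$, and let $D(Y,w)$ be continuous with $D(Y,0)=0$. For fixed $Y$, the map $w\mapsto b_i(Y,w,1)$ is an affine bijection onto an interval of length $1$. By Lemma~\ref{le:circle}(b), some finite sum $\sum_kc_k\chi_k(b_i(Y,w,1))$ approximates $D(Y,w)$ within $\gamma/4$ for all $w$. The same constants give accuracy $\gamma/2$ for nearby $Y$. A finite partition of unity on $Y(\Omega)$ then gives continuous coefficients with accuracy $\gamma/2$ everywhere. Subtracting the value at $w=0$, we obtain
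$$
|V^i_j(Y,w,1)-G_j^0(Y)-D(Y,w)|\leq\gamma .
$$

The functions $U_i(Y,w)=V^i_i(Y,w,1)-V^i_i(Y,0,1)$ do not depend on the coefficients, and they vanish at $w=0$. For component $j\neq i$ of mode $i$, take
$$
D=\begin{cases}2(G_j-G_j^0)-U_j,&j\in\{1,2\},\\ G_j-G_j^0,&j\geq3 .\end{cases}
$$
The terms $U_1,U_2$ cancel in $V^1+V^2$. Using \eqref{eq:rest}, we get
\begin{equation}\label{eq:mean}
\big\|\tfrac12\big(V^1(Y,w,1)+V^2(Y,w,1)\big)-G(Y,w)\big\|\leq\gamma .
\end{equation}

\textbf{Step 3: averaging within the modes.}
For $\beta\in[-1,1]$ and $\vartheta\in\T^2$, set
$$
(W,V)=\begin{cases}
\big(W^1(Y,\beta,\vartheta_1),\,V^1(Y,w,\beta)\big),&\beta\geq0,\\
\big(W^2(Y,-\beta,\vartheta_2),\,V^2(Y,w,-\beta)\big),&\beta\leq0 .
\end{cases}
$$
Both maps are continuous. Let $\beta(Y)$ be any continuous function with values in $[-1,1]$. We claim that $V(Y,w,\beta(Y))$ is realizable.

Take the phase $\psi=(\zeta_1+\eta,\ \zeta_2+\eta)$. The law $W(Y,\beta(Y),\ell\psi)$ is a continuous function of $Y$, so it is realizable. The rate of $\psi$ is $\Gamma_i=w+W_i$ for $i=1,2$.

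At a point with $\beta>0$, the law depends on $\vartheta_1$ only, and $\Gamma_1=a\beta(b_1-\cos\vartheta_1)$. Apply \eqref{eq:stat} to functions of $\vartheta_1$. By Lemma~\ref{le:circle}(a), every stationary measure satisfies $\int W\,\dd\mu=V$. The case $\beta<0$ is the same, with $\vartheta_2$. At $\beta=0$ we have $W=V=G^0$. Lemma~\ref{le:avg} and (R) prove the claim.

\textbf{Step 4: alternation of the modes.}
Choose a continuous $\beta_*:\T\to[-1,1]$ that equals $1$ on one arc and $-1$ on another arc of the same length. Since $V$ is bounded, \eqref{eq:mean} gives
$$
\Big\|\frac1{2\pi}\int_{\T}V(Y,w,\beta_*(\vartheta))\,\dd\vartheta-G(Y,w)\Big\|\leq2\gamma
$$
once the two arcs cover enough of the circle.

By Step~3, $F_\ell=V(Y,w,\beta_*(\ell\eta))$ is realizable for every $\ell$. The phase $\eta$ has rate $w$. Where $w\neq0$, the only stationary measure is the uniform one, and the last display applies. Where $w=0$, every measure is stationary. There \eqref{eq:rest} shows that every value of $V$ is within $\gamma$ of $G$.

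Thus Lemma~\ref{le:avg} applies with tolerance $2\gamma$ and $\Omega_0=\emptyset$. Since $\gamma$ was arbitrary, (R) shows that $G(Y,w)$ is realizable.
\end{proof}

\subsection{Lemma~\ref{le:key} for $N=1$ and a Moving Output}
\begin{proof}
Fix $G$ and $\gamma>0$. The function $\chi_1$ is continuous and is not a polynomial. By \cite{leshno}, there are numbers $a_i\neq0$ and $c_i$, and affine functions $b_i(Y)$, such that
$$
\Big|G(Y,w)-\sum_{i=1}^Ma_i\chi_1\big(b_i(Y)+c_iw\big)\Big|\leq\gamma\quad\text{on }\Omega .
$$

\textbf{Step 1: the modes.}
Put $A_i=-(M+1)a_i$. Choose continuous functions $\beta_0,\dots,\beta_M:\T\to[0,1]$ with disjoint supports, each equal to $1$ on an arc of relative length close to $1/(M+1)$. Writing $\beta_i=\beta_i(\phi)$ for $\phi\in\T$, define
\begin{align*}
W&=\sum_{i=1}^MA_i\big[(\beta_i-\beta_0)b_i-\beta_i\cos\vartheta_i\big],\\
V(s,\phi)&=\sum_{i=1}^MA_i\big[(\beta_i-\beta_0)b_i-\beta_i\chi_1(b_i+c_iw/\beta_i)\big].
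\end{align*}
The last term is taken to be zero when $\beta_i=0$. The map $V$ is continuous and has a bound independent of the choice of the $\beta_i$. If the arcs cover enough of the circle, the mean of $V$ over $\phi$ is therefore within $2\gamma$ of $G$.

Let $\phi(y)$ be any continuous map into $\T$, and take the phases $\psi_i=\zeta+A_ic_i\eta$. With $\vartheta=\ell\psi$, the law $W$ is a continuous function of $Y$, so it is realizable. Where $\beta_i>0$ for some $i\geq1$, all other gates vanish, and $\psi_i$ has rate
$$
\beta_iA_i\,(b_i+c_iw/\beta_i-\cos\vartheta_i).
$$
By Lemma~\ref{le:circle}(a), every stationary mean of $W$ equals $V$ at such a point. Elsewhere $W=V$. Lemma~\ref{le:avg} and (R) show that $V(s,\phi(y))$ is realizable.

\textbf{Step 2: timing by the output.}
For $L>0$, define $\Theta(\vartheta)=L\operatorname{dist}(\vartheta,2\pi\mathbf Z^p)^2$ on $\T^p$, using the Euclidean distance. Along any Euclidean unit segment, $\Theta$ is piecewise quadratic, with at most $p+1$ pieces and second derivative $2L$. Van der Corput's lemma \cite[Ch.~VIII]{stein} bounds $|\int\mathrm e^{\mathrm if}|$ by $8\lambda^{-1/2}$ on any interval where $f$ is smooth and $|f''|\geq\lambda$.

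Let $\mu$ be a probability measure that is invariant under all translations along some line. Averaging over a unit segment of this line gives
$$
\Big|\int\mathrm e^{\mathrm ik\Theta}\,\dd\mu\Big|\leq\frac{8(p+1)}{\sqrt{2|k|L}},\qquad k\in\mathbf Z\setminus\{0\}.
$$
The Fej\'er means of $V(s,\cdot)$ converge uniformly in $(s,\phi)$. We can therefore fix $L$ so large that
$$
\Big|\int V(s,\Theta(\vartheta))\,\dd\mu-G(Y,w)\Big|\leq3\gamma
$$
for all $s\in\Omega$ and all such $\mu$.

By Step~1, $F_\ell=V(s,\Theta(\ell y))$ is realizable. The phase $y$ has rate $\dot y(s)$, which does not depend on $\vartheta$. By \eqref{eq:stat}, every stationary measure is invariant under translations along $\dot y(s)$. Since the output is moving, Lemma~\ref{le:avg} applies with $\Omega_0=\{\dot y=0\}$ and tolerance $3\gamma$. Criterion (R) completes the proof.
\end{proof}

\section{Proofs of Theorems}\label{ap:thm}

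\subsection{Theorem~\ref{th:main}}
\begin{proof}
The map $(\zeta,y)$ is usable. Appending a continuous function of a usable map preserves usability. By Lemma~\ref{le:key}, so does appending a derivative of such a function. Any finite subset of $\Oc$ is obtained by finitely many of these operations. Hence every map with components in $\Oc$ is realizable.

The set $\Oc$ is an algebra that contains the constants and separates points. By the Stone--Weierstrass theorem it is dense in $C(\Omega)$. By (R), every continuous $F$ is realizable.

Choose $\Pi$ as in Definition~\ref{de:real}, with accuracy $\delta/2$. By Lemma~\ref{le:closed}, there is $\gamma>0$ such that each motion obeying $\Pi$ up to $2\gamma$ is within $\delta/2$ of a motion obeying $\Pi$. By \cite{leshno}, there is a network with $\|\pi_\theta-\Pi\|\leq\gamma$ on $Z\times h(X)$. This network has the required property.
\end{proof}

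In the remaining proofs, an \emph{actual motion} is a solution of \eqref{eq:plant}--\eqref{eq:obs} in $\Omega$, stopped no later than time $T$. An \emph{ideal motion} is a motion obeying the chosen law $F$. By Theorem~\ref{th:main}, we can choose the network so that every actual motion is within any prescribed distance of an ideal one.

\subsection{Theorem~\ref{th:assign}}
\begin{proof}
We may assume $\delta\leq1$. Put
$$
F(x,\zeta)=\dot\Phi(x)-E(\Phi(x)-\zeta).
$$
Along ideal motions, $\dot e=E(e)$. Choose $Z$ so large that it contains the $2$-neighborhood of every point $\Phi(x)-\varphi_t(e_0)$ with $x\in X$, $0\leq t\leq T$ and $\|e_0\|\leq R$.

The maps $\Phi$ and $(t,e_0)\mapsto\varphi_t(e_0)$ are uniformly continuous on compact sets. Theorem~\ref{th:main}, with small enough distance, therefore gives \eqref{eq:assign} along every actual motion with $\|e(0)\|\leq R$. This bound keeps $\zeta$ away from the boundary of $Z$, which proves the claim for finite $T$.

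Now let the origin be globally asymptotically stable. Choose $0<\rho\leq\min\{R,\delta/4\}$ so that $\|e_0\|\leq\rho$ implies $\|\varphi_t(e_0)\|\leq\delta/4$ for all $t\geq0$. Choose $T$ so that $\|\varphi_t(e_0)\|\leq\rho/2$ for $t\geq T$ and $\|e_0\|\leq R$. Apply the finite-horizon result with accuracy $\rho/2$.

By time invariance and induction, $\|e(jT)\|\leq\rho$ for all integers $j\geq1$. Hence $\|e(t)\|\leq\delta/4+\rho/2$ for $t\geq T$. For these $t$, the left side of \eqref{eq:assign} is at most $\delta/4+\rho\leq\delta$.
\end{proof}

\subsection{Theorem~\ref{th:two} and Corollary~\ref{co:iff}}
\begin{proof}[Proof of Theorem~\ref{th:two}]
Assume $\delta<1$, and enlarge $R$ so that $R\geq\max_X\|\Phi\|+1$. Let $Z$ have radius $R+1$, put $T=2\delta$, and take $F=\lambda(\Phi(x)-\zeta)$. Along an ideal motion,
\begin{equation}\label{eq:filter}
\zeta(t)=\mathrm e^{-\lambda t}\zeta(0)+\int_0^t\lambda\mathrm e^{-\lambda(t-t')}\Phi(x(t'))\,\dd t' .
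\end{equation}
Hence $\|\zeta(t)\|\leq\max\{\|\zeta(0)\|,\max_X\|\Phi\|\}$. The functions $\Phi(x(\cdot))$ are equicontinuous. For large $\lambda$, it follows that $\|\zeta-\Phi(x)\|\leq\delta/2$ for $t\geq\delta/2$.

Apply Theorem~\ref{th:main} with small enough distance. Actual motions then satisfy \eqref{eq:bound}, and they satisfy \eqref{eq:fast} for $t\in[\delta,2\delta]$. If $\|\zeta(0)\|\leq R$, they cannot reach the boundary of $Z$, and $\|\zeta(\delta)\|\leq R$. Restarting at times $\delta,2\delta,\dots$ gives \eqref{eq:fast} for all $t\geq\delta$. For these times, \eqref{eq:fast} implies \eqref{eq:bound}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:iff}]
Proposition~\ref{pr:classes} and Theorem~\ref{th:two} show that (i) implies (iii). Taking $\Phi$ to be the state, padded with a zero if necessary, shows that (iii) implies (ii).

If (i) fails, there are two solutions in $X$ on $[0,1]$ with the same measured output and with different states at some time $t_1>0$. For \eqref{eq:an}, take two indistinguishable initial states. For \eqref{eq:lin}, let $v\neq0$ be a null vector of the matrix in \eqref{eq:rank} at $z_0$. Set $u=0$, and compare the zero solution with a small nonzero multiple of the real or the imaginary part of $\mathrm e^{z_0t}v$.

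Any causal estimator gives the same value for both solutions at $t_1$. So (ii) fails when $\delta$ is smaller than both $t_1$ and half the distance between the two states.
\end{proof}

\subsection{Theorem~\ref{th:control}}
\begin{proof}
Let $X$ be the ball of radius $\mathcal B(R,0)+2$. Put $R'=\max\{R,\max_X\|\kappa\|+1\}$, and let $Z$ have radius $R'+1$. Choose $0<\rho\leq\min\{R,1\}$ with $\mathcal B(\rho,0)+\rho\leq\delta$. Then choose $T>0$ with $\mathcal B(R,T)\leq\rho/2$. Pad $\kappa$ with a zero if $m=1$, and take $F=\lambda(\kappa(x)-\zeta)$.

Formula \eqref{eq:filter} holds with $\kappa$ in place of $\Phi$, and $\dot x$ is bounded on $\Omega$ independently of $\lambda$. Hence, for each $t_0>0$, we have $\zeta-\kappa(x)\to0$ as $\lambda\to\infty$, uniformly over ideal motions and over $t\geq t_0$. By the convergence theorem, every limit of their $x$-components solves $\dot x\in\Sigma(x,\kappa(x))$. By the Arzel\`a--Ascoli theorem, we can therefore fix $\lambda$ so large that all ideal motions satisfy
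\begin{align*}
\|x(t)\|&\leq\mathcal B(\|x(0)\|,t)+\rho/4,\\
\|\zeta(t)\|&\leq\max\{\|\zeta(0)\|,\max_X\|\kappa\|\},\\
\|\zeta(t)-\kappa(x(t))\|&\leq1/2\qquad\text{for }t\geq T/2 .
\end{align*}

Apply Theorem~\ref{th:main} with small enough distance. Every actual motion with $\|x(0)\|\leq R$ and $\|\zeta(0)\|\leq R'$ then satisfies
$$
\|x(t)\|\leq\mathcal B(\|x(0)\|,t)+\rho/2,\qquad\|\zeta(t)\|\leq R'+1/2 .
$$
Hence the solution does not reach the boundary of $\Omega$ before time $T$. At time $T$ it satisfies $\|x(T)\|\leq\rho$ and $\|\zeta(T)-\kappa(x(T))\|\leq1$, so $\|\zeta(T)\|\leq R'$.

Repeating the argument on successive intervals of length $T$ shows that $\zeta$ stays bounded and that $\|x(t)\|\leq\mathcal B(\rho,0)+\rho/2\leq\delta$ for $t\geq T$.
\end{proof}

\end{document}
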